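\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting stochastic resonances in integrate-and-fire neurons: white noise, threshold adaptation and short-term synaptic plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many optimal noise levels a spiking neuron can have. For the leaky integrate-and-fire neuron with white noise and constant mean input, we prove that the input--output correlation has at most one peak as a function of the noise. This holds in the weak-signal limit, both for slow signals and for telegraph signals of any correlation time. It also holds for slow two-level signals of any amplitude, if the mean input does not exceed the midpoint of reset and threshold. We then count the peaks as a function of the network rate, within the mean-field theory of dynamic synapses. A subthreshold, refractory neuron whose threshold and reset both follow the mean input has one or two peaks, with an explicit boundary between the two cases. With $K$ classes of depressing synapses it has at most $2K$, and this bound is attained. If only the threshold adapts, we prove the bound of two for slow weak signals, in the range where the number of input spikes per synaptic time constant exceeds an absolute constant. Finally we show that, for extreme parameter values, the same mean-field theory gives two peaks with a fixed threshold, which was thought not to occur.
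\end{abstract}

\section{Introduction}

Noise can help a threshold system to transmit a weak signal. The usual signature of this effect, called stochastic resonance (SR), is a response that first rises and then falls as the noise grows~\cite{gammaitoni}, and one commonly speaks of \emph{the} optimal noise level. No general principle makes this level unique, and systems with many peaks can be constructed~\cite{vilar}. For the leaky integrate-and-fire (IF) neuron, SR has been studied for three decades~\cite{stemmler,plesser}, and the linear response is known in closed form~\cite{brunelhakim,lindner01}. The shape of the SR curve, however, has been obtained from plots and from weak-noise approximations. The closest rigorous results that we know concern other questions: the recovery of input parameters from firing statistics~\cite{vilela}, the number of stationary states of IF networks~\cite{caceres}, and the uniqueness of the optimal coupling in a Hawkes network~\cite{chevallier}.

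The number of peaks acquired a physiological meaning in the work of Mejias and Torres~\cite{mt}. They considered a neuron whose noise comes from a network firing at rate $f$, through synapses with short-term depression and facilitation~\cite{tm}. Simulations and a mean-field formula showed \emph{two} resonances as a function of $f$, which they related to data on the human blink reflex~\cite{yasuda}. In their explanation, depression makes the noise a non-monotonic function of $f$, so that it passes twice through its optimal level. They argued that an adaptive threshold is also needed. Torres, Marro and Mejias~\cite{tmm} summarized this as a classification: one resonance if the threshold is fixed or the synapses are static, and possibly two if both are dynamic. They also suggested that generalizations might give more than two. A similar argument was later applied to inverse SR~\cite{uzuntarla}.

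This reasoning presupposes that the neuron by itself has a single optimal noise level. In this work we prove that it does, for the white-noise IF neuron and the correlation measure used in~\cite{mt}. For weak signals the bound of one peak holds for every threshold, reset, mean input and refractory period, and for telegraph signals it needs no adiabatic approximation (Theorem~\ref{weak}). For slow two-level signals it extends to all amplitudes, provided that the mean input is at most the midpoint of reset and threshold (Theorem~\ref{large}). We then examine the classification of~\cite{tmm} within the mean-field theory of~\cite{mt}. When threshold and reset adapt together we obtain the exact phase diagram and the maximal number of resonances for heterogeneous depressing synapses (Theorems~\ref{two} and~\ref{many}). When only the threshold adapts we confirm the classification for slow weak signals and large total input rate (Theorem~\ref{only}). For a fixed threshold we give counterexamples to it (Theorem~\ref{fixed}).

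\section{The model}

We measure time in units of the membrane time constant. The membrane potential obeys
\begin{equation}
dV=[-V+\mu+S(t)]\,dt+\sigma\,dW,
\label{lif}
\end{equation}
where $\mu$ is the mean input, $S$ is the signal and $W$ is a Wiener process. When $V$ reaches the threshold $\theta$ the neuron fires. After a refractory period $r\geq0$ it restarts from $V_r<\theta$. We write
\[
b=\theta-\mu,\qquad a=V_r-\mu,\qquad D=\sigma^2/4,
\]
\begin{equation}
k(s)=\frac{e^{bs}-e^{as}}{s},\qquad M_j=\int_0^\infty s^jk(s)\,e^{-Ds^2}ds .
\end{equation}
Without signal, the firing rate is given by Siegert's formula~\cite{siegert,brunel00},
\begin{equation}
\nu(\mu)=\frac1{r+M_0},\qquad M_0=\int_{a/\sigma}^{b/\sigma}g(y)\,dy,
\label{siegert}
\end{equation}
where $g(y)=\sqrt\pi\,e^{y^2}(1+{\rm erf}\,y)=2\int_0^\infty e^{2yu-u^2}du$.

As in~\cite{collins,mt}, transmission is measured by the long-time average $C_0=\langle S(t)R(t)\rangle$, where $R$ is the output spike train. We consider two kinds of signals.

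For \emph{slow signals} with zero mean we use the adiabatic expression $C_0=\langle S\,\nu(\mu+S)\rangle$, as in~\cite{mt}. In the weak-signal limit $C_0/\langle S^2\rangle$ tends, for any bounded waveform, to
\begin{equation}
\chi_0=\frac{\partial\nu}{\partial\mu}=\frac{M_1}{(r+M_0)^2}.
\label{chi0}
\end{equation}

A \emph{telegraph signal} is $S=\varepsilon\xi(t)$, where $\xi=\pm1$ changes sign at rate $\lambda/2>0$, independently of $W$. Its correlation function is $\varepsilon^2e^{-\lambda|t|}$. Here we use the exact dynamics (\ref{lif}) and define
\begin{equation}
\chi_\lambda=\lim_{\varepsilon\to0}C_0/\varepsilon^2 .
\end{equation}
The existence of this limit is shown in the appendix.

When the input comes from $N$ Poisson neurons of rate $f$, we adopt the mean-field expressions of~\cite{mt},
\begin{equation}
\mu=N\tau_{in}fJ(f),\qquad \sigma^2=\tfrac12N\tau_{in}fJ(f)^2,
\label{meanfield}
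\end{equation}
\begin{equation}
\frac{A}{J(f)}=1+\frac{1/U-1}{1+\tau_{fac}f}+\tau_{rec}f .
\label{efficacy}
\end{equation}
Here $A$ is the maximal synaptic efficacy in voltage units and $U\in(0,1]$ is the resting release probability. The constants $\tau_{in}$, $\tau_{rec}$ and $\tau_{fac}$ are the times of inactivation, recovery and facilitation. Static synapses have $\tau_{rec}=\tau_{fac}=0$. All our statements about the dependence on $f$ refer to this mean-field description.

We compare three forms of excitability. In none of them does the threshold respond to the signal.
\begin{itemize}
\item[(a)] \emph{Full adaptation.} Threshold and reset both follow $\mu$, so that $a$ and $b$ do not depend on $f$. Equivalently, an adaptation current cancels the mean input.
\item[(b)] \emph{Adaptation of the threshold only.} Here $\theta=\delta+\mu$ with $\delta>0$, and $V_r=0$. This is the adaptive IF model of~\cite{mt}, without the lower cutoff imposed there on $\theta$.
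\item[(c)] \emph{No adaptation.} Here $\theta>0$ is constant and $V_r=0$.
\end{itemize}
By a \emph{peak} we mean a local maximum at a finite, positive value of $\sigma$ or $f$.

\section{Results}

We begin with the neuron alone, varying $\sigma$ while all other parameters are fixed. The proofs are collected in the appendix.

\begin{theorem}[weak signals]\label{weak}
Let $V_r<\theta$, $\mu\in\mathbb R$, $r\geq0$ and $\lambda\geq0$. The function $\sigma\mapsto\chi_\lambda$ has at most one critical point, and such a point is a nondegenerate global maximum. If $\mu<\theta$, the maximum exists if and only if $r>0$ or $\mu>(\theta+V_r)/2$.
\end{theorem}

The idea of the proof is the following. The inverse response is a product of two Gaussian integrals divided by a third. In polar coordinates the product becomes a single integral, so that $1/\chi_\lambda$ is essentially the average of a function $\rho(s)$ that does not depend on the noise. The noise enters only through the weight $e^{-Ds^2}$. The function $\rho$ turns out to be convex for all parameter values, and this leaves room for only one extremum.

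A further integration by parts in the polar angle takes the result beyond linear response.

\begin{theorem}[slow signals of any amplitude]\label{large}
Let $\mu\leq(\theta+V_r)/2$, $r\geq0$ and $\varepsilon>0$. For a slow signal taking the values $\pm\varepsilon$, the correlation
\[
C_0=\tfrac{\varepsilon}{2}\,[\nu(\mu+\varepsilon)-\nu(\mu-\varepsilon)]
\]
has at most one critical point in $\sigma$, and such a point is a nondegenerate global maximum. It exists if $r>0$ and $\mu+\varepsilon<\theta$.
\end{theorem}

The hypothesis on $\mu$ holds, in particular, for a neuron that is reset to its resting potential, $V_r=\mu$.

We now let the network generate the noise. In the next two theorems we assume full adaptation, $r>0$ and $b>0$. The \emph{response} means either $\chi_\lambda$ with any $\lambda\geq0$, or the correlation of Theorem~\ref{large} with $a+b\geq0$ and $\varepsilon<b$. In each case there is a unique optimal noise level $\sigma_*$, which does not depend on $f$ or on the synapses.

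\begin{theorem}[phase diagram]\label{two}
Under these assumptions, put $\kappa=A\sqrt{N\tau_{in}/2}\,/\sigma_*$ and
\begin{equation}
\tau_c=\max_{f>0}\left\{\frac{\kappa}{\sqrt f}-\frac1f\left(1+\frac{1/U-1}{1+\tau_{fac}f}\right)\right\}.
\label{tauc}
\end{equation}
As a function of $f$, the response has exactly two peaks if $0<\tau_{rec}<\tau_c$, and exactly one otherwise. The boundary $\tau_c$ is nondecreasing in $\tau_{fac}$, equals $U\kappa^2/4$ at $\tau_{fac}=0$, and never exceeds $\kappa^2/4$.

When there are two peaks $f^+<f^*$, they have equal heights. The interval $[f^+,f^*]$ shrinks as $\tau_{rec}$ grows and, if $U<1$, expands as $\tau_{fac}$ grows. For $\tau_{fac}=0$,
\begin{equation}
f^+f^*=(U\tau_{rec})^{-2}.
\label{product}
\end{equation}
\end{theorem}

Thus a fully adapting neuron never has two resonances without depression, and facilitation never adds a third. More peaks require heterogeneous synapses. For $K$ independent classes of purely depressing synapses, the variances in (\ref{meanfield}) add up to
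\begin{equation}
\sigma^2(f)=\sum_{j=1}^K w_j\frac{c_jf}{(c_j+f)^2},\qquad c_j=\frac1{U_j\tau_{rec,j}},
\label{classes}
\end{equation}
with $w_j=\frac12N_j\tau_{in}A_j^2U_j^2c_j$. A continuous population is described by
\begin{equation}
\sigma^2(f)=\int_0^\infty w(c)\frac{cf}{(c+f)^2}\,\frac{dc}{c},
\label{continuum}
\end{equation}
where we take $w\geq0$ to be nonzero, continuously differentiable and compactly supported in $(0,\infty)$. We say that $w$ has $K$ humps if $w'$ changes sign $2K-1$ times.

\begin{theorem}[heterogeneous synapses]\label{many}
Under the same assumptions on the neuron, $K$ classes of purely depressing synapses, or a continuous population with $K$ humps, give at most $2K$ peaks in $f$. For every $K$ there is a choice of $K$ classes that gives exactly $2K$.
\end{theorem}

In particular, a single-humped population gives at most two resonances, however broad it is.

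If only the threshold adapts, the distance from reset to threshold changes with $f$, and the response is no longer a function of $\sigma$ alone. We can treat this case when many input spikes arrive per synaptic time constant. This is the regime in which the central limit argument leading to (\ref{meanfield}) applies.

\begin{theorem}[adaptation of the threshold only]\label{only}
There is an absolute constant $n_0$ such that, in case {\rm(b)} and for all values of the neuronal and synaptic parameters, $\chi_0$ has at most two peaks in the range $N\tau_{in}f>n_0$. It has at most one there if $\tau_{rec}=0$. The bound of two is attained.
\end{theorem}

According to~\cite{mt,tmm}, a fixed threshold should give a single peak for either kind of synapse. As a general statement about the mean-field theory, this is false in both cases.

\begin{theorem}[no adaptation]\label{fixed}
Consider $\chi_0$ as a function of $f$ in case {\rm(c)}, with $\tau_{fac}=0$ and with $\theta,N,U,\tau_{in}$ given.
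\begin{itemize}
\item[(i)] Let $r\geq0$. For all sufficiently small $A$ there is a $\tau_{rec}$ such that $\mu<\theta$ at every rate and $\chi_0$ has at least two peaks. The ratio of their heights to the minimum between them tends to infinity as $A\to0$.
\item[(ii)] Let $\tau_{rec}=0$. If $A$ is sufficiently small, then $\chi_0$ has at least two peaks for all sufficiently small $r>0$.
\end{itemize}
\end{theorem}

These examples are asymptotic and do not conflict with the simulations of~\cite{mt}. In (i) the mean input saturates just below the threshold. In (ii) the second peak lies in the range where the mean input is suprathreshold.

Finally, the uniqueness of the optimal noise level is not special to the leaky model. The quadratic IF neuron, $dV=(V^2+\mu)\,dt+\sigma\,dW$ with threshold $+\infty$ and reset $-\infty$, is the normal form of type I excitability.

\begin{proposition}\label{qif}
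For the quadratic IF neuron with $\mu<0$ and any $r\geq0$, the response $\partial\nu/\partial\mu$ to slow weak signals has exactly one critical point in $\sigma$, which is a nondegenerate global maximum.
\end{proposition}

The proofs of Theorems~\ref{two} and~\ref{many} use only this property. They therefore apply to the quadratic neuron too, when adaptation holds $\mu<0$ fixed.

\section{Conclusions}

For the signals considered here, the white-noise IF neuron has at most one optimal noise level. This supplies the missing premise in the explanation of bimodal resonances given in~\cite{mt}. It also clarifies the role of adaptation. Two peaks can occur without it, but full adaptation makes the peaks a reliable indicator of the synapses. In the setting of Theorems~\ref{two} and~\ref{many}, a second peak implies depression and a third implies heterogeneity. Equation (\ref{product}) contains no neuronal parameter, so it could be tested against an independent measurement of $U\tau_{rec}$.

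Several questions remain open. We have not estimated $n_0$, and we do not know whether Theorem~\ref{only} holds at all rates. We have not treated normalized measures such as the signal-to-noise ratio, nor periodic signals of finite frequency, which can resonate with the firing of the neuron itself~\cite{plesser}. Our results on synapses rest on (\ref{meanfield}), and their extension to the underlying shot-noise model would require other methods.

\section*{Appendix: Analytical derivations}

Symbols introduced within a proof are local to it. Throughout, $m=(a+b)/2$ and $\ell=(b-a)/2>0$, so that $k(s)=2e^{ms}\sinh(\ell s)/s$.

\subsection*{The response to a telegraph signal}

We show that, for $\lambda>0$,
\begin{equation}
\chi_\lambda=\frac{M_{\lambda+1}}{(1+\lambda)(r+M_0)\widetilde M},\qquad
\widetilde M=\int_0^\infty s^\lambda h(s)k(s)e^{-Ds^2}ds,
\label{chil}
\end{equation}
where
\begin{equation}
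h(s)=\frac{e^{bs}-e^{-\lambda r}e^{as}}{e^{bs}-e^{as}}=1+(1-e^{-\lambda r})\sum_{n\geq1}e^{-2n\ell s}.
\label{h}
\end{equation}
This is the known susceptibility~\cite{brunelhakim,lindner01} at imaginary frequency. We include a direct derivation.

Let $X=V-\mu$ and $\mathcal A=2D\partial_x^2-x\partial_x$. Define
\[
\Phi_j(x)=\int_0^\infty s^{\lambda+j-1}e^{xs-Ds^2}ds,\qquad
\Psi(x)=\int_0^\infty\frac{e^{xs}-1}{s}\,e^{-Ds^2}ds .
\]
Then $\Phi_j'=\Phi_{j+1}$, and integration by parts gives $\mathcal A\Phi_j=(\lambda+j)\Phi_j$ and $\mathcal A\Psi=1$. The functions $\Phi_j$ and $\Psi'$ are bounded on $(-\infty,b]$.

The spike times $t_n$ and the values $\xi(t_n)$ form a Markov renewal process. Its intervals have finite mean, by comparison with the constant input $\mu-\varepsilon$. Hence the following long-time averages exist: the firing rate $\nu_\varepsilon$, the sum $I$ of the $\xi(t_n)$ per unit time, and the integral $[F]$ per unit time of a bounded function $F(X,\xi)$ over the non-refractory periods. We have $C_0=\varepsilon I$.

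Apply It\^o's formula to $\xi\Phi_0(X)$, $\Phi_1(X)$ and $\Psi(X)$ on each passage from $a$ to $b$, and sum over passages. The martingale terms have bounded variance per unit time, so they do not contribute to the averages. Nor do the bounded martingale differences $\xi(t_n+r)-e^{-\lambda r}\xi(t_n)$. We obtain
\begin{align*}
I\,\{\Phi_0(b)-e^{-\lambda r}\Phi_0(a)\}&=\varepsilon[\Phi_1],\\
\nu_\varepsilon M_{\lambda+1}&=(1+\lambda)[\Phi_1]+\varepsilon[\xi\Phi_2],\\
\nu_\varepsilon M_0&=1-r\nu_\varepsilon+\varepsilon[\xi\Psi'].
\end{align*}
The expression in braces is $\widetilde M$. Letting $\varepsilon\to0$ gives (\ref{chil}).

\subsection*{Two lemmas}

The first lemma is a form of the classical variation-diminishing property of the Laplace transform~\cite{polya,karlin}.

\begin{lemma}\label{vd}
Let $\alpha\geq0$ and $p>0$. Let $\varpi$ and $\rho$ be positive continuous functions on $(0,\infty)$, and suppose that $\rho$ has no local maximum, strict or not. Let
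\[
F(D)=\frac{\alpha+\int_0^\infty\rho(s)\varpi(s)e^{-Ds^p}ds}{\int_0^\infty\varpi(s)e^{-Ds^p}ds},
\]
with both integrals finite for all $D>0$. Then $F'(D_0)=0$ implies $F''(D_0)>0$. Hence $F$ has at most one critical point, which is its global minimum.
\end{lemma}

\begin{proof}
Put $c=F(D_0)$. Let $\Sigma$ be the signed measure $\alpha\delta_0+(\rho-c)\varpi e^{-D_0s^p}ds$, written in the variable $x=s^p$. Then
\[
(F(D)-c)\int_0^\infty\varpi e^{-Ds^p}ds=\int e^{-(D-D_0)x}\,d\Sigma .
\]
So $\int d\Sigma=\int x\,d\Sigma=0$, and $F''(D_0)$ has the sign of $\int x^2d\Sigma$.

By hypothesis, $\rho(s)<\max\{\rho(s_1),\rho(s_2)\}$ whenever $s_1<s<s_2$. Thus $\rho=c$ at no more than two points, and $\{\rho<c\}$ is an interval $x_1<x<x_2$ with $x_1\geq0$. It is not empty, since $\int d\Sigma=0$. If $x_2=\infty$, then $\int(x-x_1)\,d\Sigma<0$, which is impossible. Hence $x_2<\infty$, and
\[
\int x^2d\Sigma=\int(x-x_1)(x-x_2)\,d\Sigma>0 .\qedhere
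\]
\end{proof}

\begin{lemma}\label{convex}
For $0<\varphi<\pi/2$, the function
\[
Q_\varphi(s)=\frac{k(s\cos\varphi)\,k(s\sin\varphi)}{k(s)}
\]
satisfies $(\log Q_\varphi)''>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $v(s)=(\log k)''(s)=s^{-2}-\ell^2/\sinh^2(\ell s)$. The inequality $v'<0$ is equivalent to $\sinh^3t>t^3\cosh t$ for $t>0$, which is Lazarevi\'c's inequality. It follows from
\[
\sinh^3t-t^3\cosh t=\sum_{n\ {\rm odd}}\left[\frac{3^n-3}{4}-n(n-1)(n-2)\right]\frac{t^n}{n!},
\]
where the bracket vanishes for $n=1,3,5$ and is positive for $n\geq7$. Since $v$ is strictly decreasing,
\[
(\log Q_\varphi)''=\cos^2\!\varphi\;v(s\cos\varphi)+\sin^2\!\varphi\;v(s\sin\varphi)-v(s)>0.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{weak}}

Write the products $M_0\widetilde M$ and $M_0^2$ as double integrals and pass to polar coordinates. By (\ref{chil}) and (\ref{chi0}), the function $F=1/[(1+\lambda)\chi_\lambda]$ has the form of Lemma~\ref{vd} with $p=2$ and $\varpi=s^{\lambda+1}k$, and with
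\begin{align*}
\alpha&=0, & \rho(s)&=\frac{r\,h(s)}{s}+\int_0^{\pi/2}\sin^\lambda\!\varphi\;h(s\sin\varphi)\,Q_\varphi(s)\,d\varphi &&(\lambda>0),\\
\alpha&=r^2, & \rho(s)&=\frac{2r}{s}+\int_0^{\pi/2}Q_\varphi(s)\,d\varphi &&(\lambda=0).
\end{align*}
The first integral converges because $h(s)=O(1/s)$ as $s\to0$. By (\ref{h}), $h$ is a sum of exponentials with nonnegative coefficients, so it is log-convex. So is $1/s$. By Lemma~\ref{convex} each integrand is strictly log-convex in $s$, and therefore $\rho$ is strictly convex. Lemma~\ref{vd} gives the first assertion.

Now let $b>0$. Let $\mathbb E_D$ denote the mean under the probability density proportional to $\varpi e^{-Ds^2}$, so that $F\geq\mathbb E_D\rho$. As $D\to0$ this probability escapes to infinity, because $\int\varpi=\infty$. Each $Q_\varphi$ grows exponentially, because $\cos\varphi+\sin\varphi>1$. Hence $\rho(\infty)=\infty$, and $F\to\infty$ as $D\to0$.

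As $D\to\infty$ the probability concentrates at $0$. If $r>0$, then $\rho\geq r/s$, so $F\to\infty$ again and $F$ has a minimum.

If $r=0$, then $h=1$, $F=\mathbb E_D\rho$, and $\rho$ is smooth at $0$. Since $(\log Q_\varphi)'(0)=m(\cos\varphi+\sin\varphi-1)$, the derivative $\rho'(0)$ has the sign of $m$. For $m\geq0$ the function $\rho$ is strictly increasing, so $F'=-{\rm Cov}_D(\rho,s^2)<0$ and there is no critical point. For $m<0$ we have, as $D\to\infty$,
\[
F=\rho(0)+\rho'(0)\,\mathbb E_Ds+O(1/D),
\]
where $\mathbb E_Ds$ is of order $D^{-1/2}$. Then $F$ approaches its limit from below, so it has a minimum. The condition $m<0$ is $\mu>(\theta+V_r)/2$. \qed

\subsection*{Proof of Theorem~\ref{large}}

Replacing $\mu$ by $\mu\pm\varepsilon$ multiplies $k$ by $e^{\mp\varepsilon s}$. If $T_\pm$ are the corresponding values of $M_0$, then $\varepsilon/C_0=2(r+T_+)(r+T_-)/(T_--T_+)$. In polar coordinates this has the form of Lemma~\ref{vd}, with $p=2$, $\alpha=r^2$, $\varpi=k\sinh\varepsilon s$ and
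\[
\rho=\frac{2r\cosh\varepsilon s+u(s)}{\sinh\varepsilon s},\qquad
u(s)=s\int_0^{\pi/2}e^{\varepsilon s(\sin\varphi-\cos\varphi)}Q_\varphi(s)\,d\varphi .
\]
It suffices to prove that $u''>\varepsilon^2u$. Indeed, suppose that $\rho$ had a local maximum with value $c$. Then $v=u+2r\cosh\varepsilon s-c\sinh\varepsilon s$ would have a local maximum with value $0$, contradicting $v''>\varepsilon^2v$.

Put $z=\sin\varphi-\cos\varphi$ and $w=\sin\varphi+\cos\varphi=\sqrt{2-z^2}$. Then $u=s\int_{-1}^1e^{\varepsilon sz}q\,dz$, where $q(z,s)=Q_\varphi(s)/w$ is smooth and even in $z$. We differentiate twice and integrate by parts, using
\[
[2\varepsilon z+\varepsilon^2s(z^2-1)]e^{\varepsilon sz}=\partial_z[\varepsilon(z^2-1)e^{\varepsilon sz}].
\]
The result is
\begin{equation}
u''-\varepsilon^2u=\int_{-1}^1e^{\varepsilon sz}\left\{\varepsilon\,\Theta+2q_s+sq_{ss}\right\}dz,
\label{parts}
\end{equation}
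where $\Theta=(1-z^2)q_z+2zs\,q_s$ is odd in $z$. By Lemma~\ref{convex}, $q_{ss}>0$ for $|z|<1$. It remains to show that $q_s\geq0$, and that $\Theta\geq0$ for $z>0$.

Since $m\geq0$, the function
\[
\psi(x)=\sqrt x\,(\log k)'(\sqrt x)=m\sqrt x+\sum_{n\geq1}\frac{2\ell^2x}{\ell^2x+n^2\pi^2}
\]
is concave, and $\psi(0)=0$. Let $x=s^2$, $x_1=x\cos^2\varphi$ and $x_2=x\sin^2\varphi$. Then
\[
s\,q_s/q=\psi(x_1)+\psi(x_2)-\psi(x)\geq0 .
\]
Next, $\partial_\varphi\log Q_\varphi=\psi(x_2)\cot\varphi-\psi(x_1)\tan\varphi$. We also have $dz/d\varphi=w$, $1-z^2=2\sin\varphi\cos\varphi$ and $zw=\sin^2\varphi-\cos^2\varphi$. These identities give
\[
\frac{\Theta}{q}=\frac{z(1-z^2)}{w^2}+\frac{2x_1x_2}{wx}\left[\frac{\psi(x)-\psi(x_1)}{x-x_1}-\frac{\psi(x)-\psi(x_2)}{x-x_2}\right].
\]
For $0<z<1$ we have $x_1<x_2<x$, so the bracket is nonnegative by concavity. Hence (\ref{parts}) is positive.

Finally, let $r>0$ and $\varepsilon<b$. Both rates $\nu(\mu\pm\varepsilon)$ tend to $0$ as $\sigma\to0$ and to $1/r$ as $\sigma\to\infty$. The positive function $C_0$ therefore attains a maximum. \qed

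\subsection*{Proof of Theorem~\ref{two}}

Let $t=\frac12\log(2N\tau_{in}f)$. By (\ref{meanfield}) and (\ref{efficacy}), $1/\sigma$ is a combination with nonnegative coefficients of $e^{-t}$, $e^{t}$ and $v=e^{-t}/(1+ce^{2t})$, for some $c\geq0$. The term $e^t$ is present exactly when $\tau_{rec}>0$. With $\beta=ce^{2t}/(1+ce^{2t})$ we find $v'/v=-(1+2\beta)$ and $v''/v=1+8\beta^2$. Hence
\begin{equation}
\frac{d^2}{dt^2}\,\frac1\sigma\geq\frac1\sigma .
\label{strong}
\end{equation}

If $\tau_{rec}=0$, then $\sigma$ increases strictly from $0$ to $\infty$, and there is one peak. If $\tau_{rec}>0$, then (\ref{strong}) shows that $\sigma$ increases strictly from $0$ to a maximum and then decreases strictly to $0$. By Theorems~\ref{weak} and~\ref{large}, the response is strictly increasing in $\sigma$ below $\sigma_*$ and strictly decreasing above it. So there is one peak if $\max\sigma\leq\sigma_*$. Otherwise there are two, of equal height, at the endpoints of the interval $\{f:\sigma(f)>\sigma_*\}$.

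The inequality $\sigma(f)>\sigma_*$ says that $\tau_{rec}$ is less than the expression in braces in (\ref{tauc}). This gives the criterion and the monotonicity statements. The factor multiplying $1/f$ there lies between $1$ and $1/U$, and equals $1/U$ when $\tau_{fac}=0$. This gives the values stated for $\tau_c$. For $\tau_{fac}=0$ the peaks solve $\tau_{rec}f-\kappa\sqrt f+1/U=0$, which gives (\ref{product}). \qed

\subsection*{Proof of Theorem~\ref{many}}

We use two classical facts~\cite[Part V, Chapter 1]{polya}. First, a nonzero function $\sum_{j=1}^K(\alpha_jx+\beta_j)e^{-c_jx}$ has at most $2K-1$ real zeros. Second, by Laguerre's rule, the Laplace transform of a nonzero function with $n$ sign changes has at most $n$ zeros in its interval of convergence.

Differentiating (\ref{classes}) gives
\[
\frac{d\sigma^2}{df}=\sum_j w_jc_j\frac{c_j-f}{(c_j+f)^3}
=\int_0^\infty e^{-fx}\,x\sum_jw_jc_j(c_jx-1)e^{-c_jx}\,dx .
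\]
In (\ref{continuum}), substituting $c=fv$ before differentiating gives
\[
\frac{d\sigma^2}{df}=\int_0^\infty\frac{c\,w'(c)}{(c+f)^2}\,dc
=\int_0^\infty e^{-fx}\,x\int_0^\infty c\,w'(c)e^{-cx}\,dc\,dx .
\]
In both cases the derivative has at most $2K-1$ positive zeros; in the second we apply Laguerre's rule twice. So $(0,\infty)$ is covered by at most $2K$ relatively closed intervals on which $\sigma$ is strictly monotone. On each of them the response is strictly monotone, or strictly increasing and then strictly decreasing. Each interval therefore contains at most one peak.

For sharpness take $w_j=5\sigma_*^2$ and $c_j=L^j$. Then $\sigma>\sigma_*$ at each $f=c_j$. If $L$ is large, $\sigma<\sigma_*$ at $f=L^{j+1/2}$ for $j=0,\dots,K$. Hence $\sigma$ crosses $\sigma_*$ at least $2K$ times, and each crossing is a peak. \qed

\subsection*{Proof of Theorem~\ref{only}}

Let $y=\delta/\sigma$, $z=\mu/\sigma=\sqrt{2N\tau_{in}f}$ and $t=\log z$. Primes denote derivatives in $t$, and dots denote derivatives in $\log y$. All constants below are absolute, and $z$ is taken larger than a sufficiently large absolute constant. By (\ref{siegert}),
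\begin{equation}
\delta\chi_0=\frac{P}{(r+T)^2},\qquad P=y\,[g(y)-\gamma],\qquad T=G(y)+H(z),
\label{scaled}
\end{equation}
where $\gamma=g(-z)$, $G(y)=\int_0^yg$ and $H(z)=\int_{-z}^0g$.

\emph{Step 1: basic estimates.} Put $\omega=y'/y$. The representation of $1/\sigma$ in the proof of Theorem~\ref{two} shows that $y'$, $y''$ and $y'''$ are $O(y)$. So $\omega,\omega',\omega''$ are bounded. By (\ref{strong}), $y$ is convex in $t$ and $\omega'\geq1-\omega^2$.

Call a function \emph{small} if it and its first two $t$-derivatives are $O(1/z)$. From $z\gamma=\int_0^\infty e^{-v-v^2/(4z^2)}dv$ we see that $\gamma$, $\gamma'$ and $H'-1=z\gamma-1$ are small, and that $H=t+O(1)$. Also $\gamma'<0$.

Write $g=g(y)$ and $Y=yg=\dot G$. Since $dg/dy=2yg+2$,
\[
E:=\dot Y/Y=1+2y^2+2y/g .
\]
The functions $1/g$, $1/E$, $y/E$ and $\dot E/E$ are bounded on $y>0$, and so is each of their derivatives in $\log y$. The function $\Pi=2Y/E-G$ satisfies $\dot\Pi=Y(1-2\dot E/E^2)$. Hence $\Pi$ and $\dot\Pi$ are bounded for bounded $y$, while $\dot\Pi\to\infty$ and $\ddot\Pi/\dot\Pi\to\infty$ as $y\to\infty$.

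\emph{Step 2: the equation for critical points.} Let $\widetilde E=E-\gamma/g$ and $\Omega=\omega-\gamma'/(g\widetilde E)$. Then $\Omega-\omega$ is positive and small, and
\[
P'=Y\widetilde E\,\Omega,\qquad T'=Y\Omega+z\gamma+y\gamma'/\widetilde E .
\]
At a zero of $\Omega$ we have $\Omega'>0$. So $\Omega$ has at most one zero, where it changes from negative to positive. At that point $P'=0$ and $T'>0$, so it is not a critical point of $\chi_0$. Elsewhere $\chi_0'$ has the sign of $\Omega\,\Gamma$, where
\[
\Gamma=r+T-\frac{2PT'}{P'}=r+H-\Pi+\zeta-\Lambda,\qquad \Lambda=\frac{B}{\Omega},
\]
\[
\zeta=\frac{2y\gamma(E-1)}{E\widetilde E},\qquad
B=\frac{2(1-\gamma/g)}{\widetilde E}\left(z\gamma+\frac{y\gamma'}{\widetilde E}\right).
\]
By Step 1, $\zeta$ and $BE/2-1$ are small. Hence $1/E\leq B\leq3/E$, and $B'$ and $B''$ are $O(B)$. Moreover,
\begin{align*}
\Gamma'&=1+O(1/z)-\omega\dot\Pi-\Lambda',\\
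\Gamma''&=O(1/z)-\omega^2\ddot\Pi-\omega'\dot\Pi-\Lambda'',
\end{align*}
with $-\Lambda'=B\Omega^{-2}[\Omega'+O(\Omega)]$ and $\Lambda''=B\Omega^{-3}[2\Omega'^2+O(\Omega)]$.

\emph{Step 3: signs.} Fix $\eta>0$ so small that $0<|\Omega|\leq\eta$ implies
\[
\omega'\geq\tfrac34,\qquad -\Lambda'\geq\frac{B}{2\Omega^2},\qquad \Omega\Lambda''>0 .
\]
If $|\Omega|\geq\eta$, then $|\omega|\geq\eta/2$, and $\Lambda'$ and $\Lambda''$ are $O(1/E)$. Now fix $y_0$ so large that, for $y\geq y_0$, these two $O(1/E)$ bounds are at most $\frac14$, and also
\[
\dot\Pi\geq1,\qquad \tfrac14\eta^2\,\ddot\Pi\geq(1+\sup|\omega'|)\,\dot\Pi .
\]
For large $z$ and $\Omega\neq0$ we obtain three facts.
\begin{itemize}
\item[(1)] If $y\geq y_0$ and $\omega\leq0$, then $\Gamma'>0$. This is because $-\Lambda'\geq-\frac14$.
\item[(2)] If $y\geq y_0$ and $\Omega>0$, then $\Gamma''<0$. Indeed $\Gamma''\leq O(1/z)-\frac34$, both for $\Omega\leq\eta$ and for $\Omega\geq\eta$.
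\item[(3)] If $y\leq y_0$ and $\Gamma=0$, then $\Omega>0$ and $\Gamma'>0$. Indeed $\Lambda\geq t-O(1)$, so $0<\Omega\leq\eta$. Then $-\Lambda'\geq\Lambda^2/(2B)\geq\Lambda^2/6$, which exceeds the bounded term $\omega\dot\Pi$.
\end{itemize}

\emph{Step 4: counting.} On the interval $\{\Omega<0\}$ we have $\omega<0$. By (3) and (1), $\Gamma'>0$ at every zero of $\Gamma$ in this interval. So it contains at most one critical point.

At a peak in the interval $\{\Omega>0\}$ we have $\Gamma=0$ and $\Gamma'\leq0$. By (3) and (1), $y>y_0$ and $\omega>0$ at this point. Since $y$ is convex, it stays above $y_0$ afterwards. By (2), $\Gamma$ is then strictly concave, and hence negative, at all larger $t$. No critical point follows this peak.

There are thus at most two peaks. If $\tau_{rec}=0$, then $\omega\leq-1$, so $\Omega<0$ throughout and there is at most one. An example with two peaks is given in the next proof. \qed

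\subsection*{Proof of Theorem~\ref{fixed}}

(i) We treat cases (b) and (c) together. Let $y=b/\sigma$, and keep the notation $z,\gamma,G,H$ of (\ref{scaled}). For $\tau_{fac}=0$, equations (\ref{meanfield}) and (\ref{efficacy}) give $y=p/z+qz$, where
\[
{\rm(b)}\quad p=\frac{2\delta}{AU},\ \ q=\frac{\delta\tau_{rec}}{AN\tau_{in}};\qquad
{\rm(c)}\quad p=\frac{2\theta}{AU},\ \ q=\frac{\theta\tau_{rec}}{AN\tau_{in}}-1 .
\]
Choose $\tau_{rec}$ so that $q=1/p$, and write $z=pe^v$. Then $y=2\cosh v>0$, so $\mu<\theta$ at every rate. Put
\[
Z(v)=\frac{g(y)-\gamma}{[r+G(y)+H(z)]^2}.
\]
We have $\delta\chi_0=yZ$ in case (b), and $\theta\chi_0=(y+z)Z$ in case (c).

Let $A\to0$, so that $L=\log p\to\infty$. Since $H=\log z+O(1)$ for $z\geq1$, the value $Z(0)$ is of order $L^{-2}$. Define $y_1=2\cosh v_1$, with $v_1>0$, by $G(y_1)=L$. From $G(y)\sim g(y)/(2y)$ we get
\[
y_1\sim\sqrt{\log L},\qquad e^{v_1}\sim y_1,\qquad Z(\pm v_1)\sim\frac{y_1}{2L}.
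\]
The prefactors $y$ and $y+z$ at $\pm v_1$ are at least $1/(2y_1)$ times their values at $0$. Hence $\chi_0(\pm v_1)/\chi_0(0)$ is at least a constant times $L$.

At $v=-L/2$ we have $y\geq z=\sqrt p$. Since $Z=O(y^2e^{-y^2})$, the response there is smaller than $\chi_0(0)$. Also $\chi_0\to0$ as $v\to\infty$. So $\chi_0$ has a peak in $(-L/2,0)$ and another in $(0,\infty)$, and both exceed $\chi_0(0)$ by a factor that tends to infinity. Both satisfy $z>\sqrt p$, so case (b) also completes the proof of Theorem~\ref{only}.

(ii) Now $\mu$ is proportional to $f$, $D=AU\mu/8$ and $k(s)=e^{-\mu s}(e^{\theta s}-1)/s$. As $\mu\to\infty$,
\[
M_0=\frac\theta\mu\left[1+\frac{\theta}{2\mu}-\frac{2D}{\mu^2}+O(\mu^{-2})\right],\quad
M_1=\frac\theta{\mu^2}\left[1+\frac{\theta}{\mu}-\frac{6D}{\mu^2}+O(\mu^{-2})\right].
\]
For $r=0$ this gives $\theta\chi_0=1-AU/(4\mu)+O(\mu^{-2})$, so $\theta\chi_0$ tends to $1$ from below. On the other hand, at $\mu=2\theta$ we have $M_0\to\log2$ and $M_1\to1/(2\theta)$ as $A\to0$. There $\theta\chi_0\to1/(2\log^22)>1$.

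For small $A$ there are therefore $\mu_1=2\theta<\mu_2<\mu_3$ such that $\chi_0(\mu_2)$ is less than both $\chi_0(\mu_1)$ and $\chi_0(\mu_3)$. These inequalities persist for small $r>0$. For such $r$, $\chi_0$ tends to $0$ both as $\mu\to0$ and as $\mu\to\infty$. Hence it has a peak on each side of $\mu_2$. \qed

\subsection*{Proof of Proposition~\ref{qif}}

The mean passage time of the quadratic neuron is~\cite{latham,llb}
\[
T=\int_0^\infty k(s)e^{-Ds^3}ds,\qquad k(s)=\sqrt{\pi/s}\;e^{-\mu s},\qquad D=\sigma^4/48,
\]
and $\nu=1/(r+T)$. In the double integral for $T^2$ substitute $s_1=sv^{1/3}$ and $s_2=s(1-v)^{1/3}$. Then $F=(\partial\nu/\partial\mu)^{-1}$ has the form of Lemma~\ref{vd}, with $p=3$, $\alpha=r^2$, $\varpi=sk$ and
\[
\rho(s)=\frac{2r}{s}+\frac13\sqrt{\frac\pi s}\int_0^1\frac{\exp\{-\mu s\,[v^{1/3}+(1-v)^{1/3}-1]\}}{[v(1-v)]^{5/6}}\,dv .
\]
This function is strictly convex, and for $\mu<0$ it diverges both at $0$ and at $\infty$. As in the proof of Theorem~\ref{weak}, $F\to\infty$ as $D\to0$ and as $D\to\infty$. Lemma~\ref{vd} completes the proof. \qed

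\end{document}
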